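# A short proof of global convergence for a nonmonotone modified BFGS method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ostovari and Amini recently showed that a scaled modified BFGS method with the Zhang–Hager nonmonotone line search satisfies $\liminf_{k\to\infty}\|g_k\|=0$. The objective is continuously differentiable and may be nonconvex, its initial level set is bounded, and its gradient is Lipschitz continuous near that set. We give a shorter, self-contained proof of this theorem. If the gradients stay away from zero, one inequality for the bounded quantity $\det(B_k)e^{-\operatorname{tr}B_k}$ controls both the length and the slope of infinitely many search directions, and compactness then gives a contradiction. The proof needs no counting of good iterations, no separate estimates of angles and Rayleigh quotients, no mean-value estimate of the steplength, and no infinite series. Lipschitz continuity is needed only on the level set itself.

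**Keywords:** Unconstrained optimization, modified BFGS method, nonmonotone line search, global convergence, trace–determinant potential.

**AMS Subject Classification 2020:** 90C53, 90C30.

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

for a function $f$ that is continuously differentiable on $\mathbb R^n$. Write $g=\nabla f$, $f_k=f(x_k)$ and $g_k=g(x_k)$, and let $\|\cdot\|$ be the Euclidean norm. A quasi-Newton method for (1) takes steps

$$x_{k+1}=x_k+\alpha_kd_k,\qquad B_kd_k=-g_k, \tag{2}$$

and revises the matrix $B_k$ using $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

Powell [13] proved global convergence of the BFGS method with Wolfe steps for convex functions, and Dai [6] showed that it can fail without convexity. Li and Fukushima [10] recovered convergence by adding a multiple of $s_k$ to $y_k$. Xiao et al. [15] and Amini et al. [1] combined this correction with nonmonotone line searches. Ostovari and Amini [12] added a safeguarded form of Andrei's adaptive scaling [2], and their convergence theorem is the subject of this paper.

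Their line search, due to Zhang and Hager [16], accepts a steplength $\alpha$ if

$$f(x_k+\alpha d_k)\le C_k+\sigma\alpha g_k^Td_k, \tag{3}$$

where $C_0=f_0$, $Q_0=1$ and

$$Q_{k+1}=\eta_kQ_k+1,\qquad C_{k+1}=\frac{\eta_kQ_kC_k+f_{k+1}}{Q_{k+1}},\qquad 0\le\eta_k\le\eta_{\max}<1. \tag{4}$$

The proof in [12] follows the usual route for such methods. Its Lemma 3, which is not proved in full there, rests on a theorem of Byrd and Nocedal [5, Theorem 2.1]. That theorem is obtained by summing a recursion for

$$\psi(B)=\operatorname{tr}B-\ln\det B,$$

selecting a fixed proportion of the indices, and bounding an angle and a Rayleigh quotient at those indices. The proof in [12] then bounds the steplength from below by the mean value theorem and finishes with a convergent series.

Other arguments based on $\psi$ avoid the selection of indices. Nocedal and Wright [11, Theorem 6.5] show by contradiction that the search direction cannot become asymptotically orthogonal to the gradient. This suffices for Wolfe steps, but not for backtracking, which cannot lengthen a direction that is too short. Jin et al. [9] and Ding et al. [7] obtain rates for Wolfe steps on strongly convex and convex functions, respectively. Rodomanov [14, Theorem 4.12] treats backtracking on strongly convex functions. He estimates unit steps and shortened steps separately and then averages over the iterations.

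We keep the Byrd–Nocedal potential, in the form $e^{-\psi}$, and bound its growth in one step from below by a multiple of

$$\frac{\|g_k\|^2+\|d_k\|^2}{-g_k^Td_k}.$$

An upper bound on this one quotient along a subsequence is all that the line search needs. The contribution is this inequality, which we have not found in the literature, and the short proof that results.

The other ingredients are known. The use of a bounded potential to force infinitely many good iterations is as in [11], and the closest one-step estimates are those of [14, Section 4]. The decrease of $C_k$ comes from [16]. The final compactness step is the standard argument for gradient-related directions [3, Section 1.2].

Section 2 states the algorithm, Section 3 contains the complete proof, and Section 4 concludes.

## 2 Motivation and algorithm

The method of [12] changes $y_k$ in two ways. The first is a Li–Fukushima correction, which makes the curvature positive:

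$$y_k^*=y_k+\left(\bar C\|g_k\|^\mu+\max\left\{-\frac{s_k^Ty_k}{\|s_k\|^2},\,0\right\}\right)s_k .$$

The second is multiplication by the scaling factor

$$\gamma_k^*=\max\left\{\tau,\ \min\left\{\frac{s_k^Ty_k}{\|y_k\|^2+\omega_k},\,1\right\}\right\},\qquad \omega_k>0 .$$

With $z_k=\gamma_k^*y_k^*$, the update of [12] is the ordinary BFGS update for the pair $(s_k,z_k)$:

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{z_kz_k^T}{s_k^Tz_k}. \tag{5}$$

Put $\bar\tau=\max\{1,\tau\}$, so that $\tau\le\gamma_k^*\le\bar\tau$. For $s_k\ne0$, the definitions and the Cauchy–Schwarz inequality give

$$s_k^Tz_k=\gamma_k^*\left(\bar C\|g_k\|^\mu\|s_k\|^2+\max\{s_k^Ty_k,0\}\right)\ge\tau\bar C\|g_k\|^\mu\|s_k\|^2, \tag{6}$$

$$\|z_k\|\le\bar\tau\left(2\|y_k\|+\bar C\|g_k\|^\mu\|s_k\|\right). \tag{7}$$

Nothing else about $z_k$ will be used.

---

**Algorithm 1: The nonmonotone modified BFGS method of [12]**

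**Input:** A point $x_0$, a symmetric positive definite matrix $B_0$, and constants $\sigma,\rho\in(0,1)$, $\bar C,\mu,\tau>0$, $\eta_{\max}\in[0,1)$ and $\varepsilon\ge0$.

**Step 0.** Start with $k=0$, $C_0=f_0$ and $Q_0=1$.

**Step 1.** If $\|g_k\|\le\varepsilon\|g_0\|$, stop.

**Step 2.** Put $d_k=-B_k^{-1}g_k$.

**Step 3.** Let $\alpha_k$ be the largest of $1,\rho,\rho^2,\dots$ that satisfies (3).

**Step 4.** Put $x_{k+1}=x_k+\alpha_kd_k$, and form $Q_{k+1}$ and $C_{k+1}$ by (4).

**Step 5.** Form $B_{k+1}$ by (5).

**Step 6.** Increase $k$ by one and return to Step 1.

---

**Remark 1.** We allow $\varepsilon=0$ so that the asymptotic statement applies to runs that are not cut off by a tolerance.

## 3 Convergence analysis

We work under two assumptions.

(i) The set $L(x_0)=\{x\in\mathbb R^n: f(x)\le f(x_0)\}$ is bounded, and hence compact.

(ii) For some $L>0$, we have $\|g(x)-g(y)\|\le L\|x-y\|$ whenever $x,y\in L(x_0)$.

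In [12], condition (ii) is required on a neighborhood of $L(x_0)$, so the assumptions made there imply ours.

Lemmas 1 and 2 are standard facts about the update and the line search, proved here for completeness. Lemma 3 is the main step. We shall twice use the following consequence of differentiability and $\sigma<1$:

$$g(x)^Td<0\quad\Longrightarrow\quad f(x+\rho^jd)<f(x)+\sigma\rho^jg(x)^Td\quad\text{for all large } j. \tag{8}$$

**Lemma 1.** *If $B_k$ is symmetric positive definite and $s_k^Tz_k>0$, then the matrix (5) is symmetric positive definite, and*

$$\operatorname{tr}B_{k+1}=\operatorname{tr}B_k-\frac{\|B_ks_k\|^2}{s_k^TB_ks_k}+\frac{\|z_k\|^2}{s_k^Tz_k},\qquad \frac{\det B_{k+1}}{\det B_k}=\frac{s_k^Tz_k}{s_k^TB_ks_k}. \tag{9}$$

*Proof.* The trace formula is immediate. For the rest we use the product form of the update [4]. Drop the index $k$ and put

$$c=s^TBs,\qquad W=I-\frac{Bss^T}{c},\qquad J=W+\frac{zs^T}{\sqrt{c\,s^Tz}} .$$

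Since $WBs=0$ and $WBW^T=B-Bss^TB/c$, we have $B_{k+1}=JBJ^T$. The identity $\det(I+us^T)=1+s^Tu$ gives $\det J=\sqrt{s^Tz/c}>0$. Positive definiteness and the determinant formula follow. $\square$

**Lemma 2.** *Algorithm 1 is well defined, and every $B_k$ is positive definite. At each iteration that does not stop, $g_k^Td_k<0$ and*

$$f_{k+1}\le C_{k+1}\le C_k+\sigma(1-\eta_{\max})\,\alpha_kg_k^Td_k. \tag{10}$$

*In particular, $\{C_k\}$ decreases and all iterates lie in $L(x_0)$.*

*Proof.* Assume inductively that $B_k$ is positive definite, $f_k\le C_k$, and $1\le Q_k\le1/(1-\eta_{\max})$. This is true for $k=0$.

If the algorithm does not stop, then $g_k\neq0$, so $g_k^Td_k=-d_k^TB_kd_k<0$. By (8) and $f_k\le C_k$, Step 3 finds a steplength. Then $s_k\ne0$, and $B_{k+1}$ is positive definite by (6) and Lemma 1. From (4),

$$1\le Q_{k+1}\le\frac1{1-\eta_{\max}},\qquad C_{k+1}=C_k+\frac{f_{k+1}-C_k}{Q_{k+1}} .$$

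Since $f_{k+1}-C_k\le\sigma\alpha_kg_k^Td_k<0$, we obtain (10), which completes the induction. Finally, $f_k\le C_k\le C_0=f_0$. $\square$

**Lemma 3.** *Suppose that Algorithm 1 does not stop and that, for some $m,M>0$,*

$$s_k^Tz_k\ge m\|s_k\|^2,\qquad \|z_k\|^2\le M\,s_k^Tz_k\qquad\text{for all } k. \tag{11}$$

*Then, with $\kappa=4e^M/m$,*

$$\|g_k\|^2+\|d_k\|^2\le-\kappa\, g_k^Td_k\qquad\text{for infinitely many } k. \tag{12}$$

*Proof.* Let $\Phi_k=\det(B_k)\,e^{-\operatorname{tr}B_k}$. This is the product of the numbers $\lambda e^{-\lambda}$ over the eigenvalues $\lambda$ of $B_k$, so $0<\Phi_k<1$. Put

$$a_k=\frac{\|g_k\|^2}{-g_k^Td_k}=\frac{\|B_ks_k\|^2}{s_k^TB_ks_k},\qquad b_k=\frac{\|d_k\|^2}{-g_k^Td_k}=\frac{\|s_k\|^2}{s_k^TB_ks_k},$$

where the second expressions come from (2). The Cauchy–Schwarz inequality gives $a_kb_k\ge1$. Hence, by (9) and (11),

$$\frac{\Phi_{k+1}}{\Phi_k}\ \ge\ m\,b_k\,e^{a_k-M}\ \ge\ me^{-M}b_k\left(1+\frac{a_k^2}{2}\right)\ \ge\ \frac{2}{\kappa}\,(a_k+b_k). \tag{13}$$

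A bounded positive sequence cannot double at every step from some point on. Thus $\Phi_{k+1}<2\Phi_k$ for infinitely many $k$. For these $k$, (13) gives $a_k+b_k\le\kappa$, which is (12). $\square$

We can now prove Theorem 1 of [12].

**Theorem 1.** *Let $f$ be continuously differentiable on $\mathbb R^n$, and let (i) and (ii) hold. Then Algorithm 1 either stops after finitely many iterations or generates a sequence with*

$$\liminf_{k\to\infty}\|g_k\|=0 .$$

*In particular, it stops whenever $\varepsilon>0$.*

*Proof.* Suppose that the algorithm does not stop and that the lower limit is positive. No $g_k$ vanishes, and all iterates lie in the compact set $L(x_0)$. So there are constants with $0<\zeta\le\|g_k\|\le G$ for all $k$. By (ii), $\|y_k\|\le L\|s_k\|$. Therefore (6) and (7) give (11) with

$$m=\tau\bar C\zeta^\mu,\qquad M=\bar\tau^2\,(2L+\bar CG^\mu)^2/m .$$

By Lemma 3, (12) holds on an infinite set $K$ of indices. For $k\in K$, it yields

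$$\|d_k\|\le\kappa G,\qquad g_k^Td_k\le-\zeta^2/\kappa .$$

Passing to an infinite subset of $K$, we may assume that $x_k\to\bar x$ and $d_k\to\bar d$ along $K$. Then $g(\bar x)^T\bar d<0$, so by (8) we can fix $j\ge0$ with

$$f(\bar x+\rho^j\bar d)<f(\bar x)+\sigma\rho^jg(\bar x)^T\bar d .$$

By continuity, the same inequality holds at $(x_k,d_k)$ for all large $k\in K$. Since $f_k\le C_k$, the steplength $\rho^j$ then satisfies (3), and so $\alpha_k\ge\rho^j$.

By (10), the decreasing sequence $\{C_k\}$ drops infinitely often by at least the fixed amount $\sigma(1-\eta_{\max})\rho^j\zeta^2/\kappa$. This is impossible, because $C_k\ge f_k\ge\min_{L(x_0)}f$.

For the last assertion, an infinite run with $\varepsilon>0$ would have $\|g_k\|>\varepsilon\|g_0\|>0$ for all $k$, which has just been excluded. $\square$

**Remark 2.** Assumption (ii) entered only through $\|y_k\|\le L\|s_k\|$. It was never applied along a rejected trial step, which may leave the region where the Lipschitz bound is assumed.

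**Remark 3.** The proof works for any scaling factors $\gamma_k^*$ lying between two positive constants, including the constant scaling of [1]. Taking $\eta_k=0$ gives the monotone Armijo rule. As in the theorem of [12], $\bar C$ must be a positive constant. The rule used in the experiments there, which sets $\bar C=0$ when the gradient is large, is not covered.

## 4 Conclusions

We have reproved the global convergence theorem of Ostovari and Amini for a continuously differentiable function whose initial level set is bounded and whose gradient is Lipschitz continuous on that set. The single line (13) replaces the summation, the selection of indices, and the angle and Rayleigh quotient estimates of the Byrd–Nocedal theorem. One limit point replaces the mean-value bound on the steplength and the series argument.

The saving comes from proving only what the theorem needs. The Byrd–Nocedal theorem gives a fixed proportion of good iterations, which is useful for convergence rates, whereas Lemma 3 gives only infinitely many. No rate is claimed here.
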